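# Self-Supervised Learning with Generic Data Augmentations Provably Isolates Style as Well as Content

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is often modelled as a random change of latent *style* variables that leaves *content* variables fixed. Von Kügelgen et al. (2021) proved that pairs of views then identify the content, provided its dimension is known. We show that their model determines much more, with arbitrary dependence among the latents and no record of which variables were changed. Their assumptions already determine the content dimension. Style is identifiable if and only if the augmentation has no continuous symmetry. For generic augmentations, every block of variables that always change together is identifiable, and nothing finer is. In particular, $\lceil\log_2(n_s+1)\rceil$ unlabelled augmentation types suffice to identify $n_s$ dependent style variables individually. Finally, we prove that contrastive learning recovers the style blocks with non-invertible encoders and finitely many negatives, if the negatives are views of the same observation.

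## 1 Introduction

Self-supervised learning (SSL) builds representations by comparing augmented views of the same observation. Von Kügelgen et al. [1] studied it through a latent variable model in which an augmentation perturbs a random subset of style variables. Their Theorem 4.2 states that any such model with the correct content dimension and the correct distribution of pairs recovers content up to an invertible map. The latents may be arbitrarily dependent.

That theorem leaves the learnt style undetermined. Yet downstream tasks may need colour or pose, and style transfer needs style coordinates that mean the same thing for different contents. We determine when the pairs provide such coordinates.

**Related work.** Content identifiability has been extended to several modalities [2], and to labelled collections of partial views with unknown content sizes [3]. The results on style in this line of work assume independence. Lyu et al. [4] take shared and private components to be independent. Yao et al. [3] identify the complement of a block when it is independent of that block. Eastwood et al. [5], whose aim is closest to ours, identify $n_s$ style variables from $n_s+1$ labelled distributions of pairs, assuming that content and all augmented style variables are jointly independent.

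In other settings, dependence between content and style has been handled by restricting the Jacobian of the mixing function [6, 7], and both blocks have been recovered by combining a predictive objective with matched correspondences [8]. Unlabelled pairs have been studied for independent factors [9], and for causal models under perfect interventions on single nodes [10] or sets of nodes [11]. We need neither independence nor perfect interventions, and the mixing is an arbitrary diffeomorphism.

Several ideas come from earlier work. We separate unlabelled changes by their supports as in [9–11], and the partition generated by a family of sets appears in [11]. Ahuja et al. [12] showed that symmetries of latent mechanisms govern identifiability. Our sparsity criterion is in the spirit of [3, 13], and negatives from the same image were used by Xiao et al. [14].

**Structure and contributions.** After background (§2) and the model (§3), we prove the following in §4.

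- Under the assumptions of [1], and without knowing the content dimension, the pairs identify content and the pattern of changes (Thm. 1). This contains [1, Thm. 4.2].
- Style is identifiable exactly when the augmentation is rigid. For generic augmentations we identify the finest possible partition of the latents (Prop. 1, Thm. 2).
- If each style variable can change alone, we give the exact remaining ambiguity for every augmentation, generic or not (Thm. 3).
- A contrastive objective identifies the style blocks without an invertible encoder (Thm. 4).

Examples (§5) and a discussion (§6) follow. Full proofs are in Appendix A.

## 2 Preliminaries and background

**Contrastive learning.** InfoNCE [15] is the cross-entropy loss for deciding which of $K$ candidates is paired with a query. Its excess over the Bayes risk is the expected Kullback–Leibler divergence from the true posterior to the prediction. Hence, if some encoder and critic realise the posterior, every minimiser does so almost surely. Deriving identifiability from such an identity is standard in nonlinear ICA [16].

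**Notation.** Smooth means $C^1$. The statements and proofs are unchanged if all maps, densities and kernels are required to be $C^\infty$. For $A\subseteq[n]$, we write $\mathbb R^A$ for the corresponding coordinate subspace and $\mathcal Z_A$ for the projection of $\mathcal Z\subseteq\mathbb R^n$ onto it.

A *kernel* on an open set $U$ is a continuous function $k(t|s)\ge0$ on $U\times U$ with $\int k(t|s)\,dt=1$ for every $s$. By Scheffé's lemma, $s\mapsto k(\cdot|s)$ is continuous in $L^1$.

## 3 Problem formulation

We use the model of [1]. Latents take values in an open connected set $\mathcal Z\subseteq\mathbb R^n$, and a pair of views is generated by
$$
z\sim p_z,\qquad A\sim p,\qquad \tilde z_A\sim k_A(\cdot|z_A),\qquad \tilde z_{A^c}=z_{A^c},\qquad (x,\tilde x)=(f(z),f(\tilde z)).
$$
The *change set* $A\subseteq[n]$ is unobserved and independent of $z$. Let $\mathcal A$ be the support of $p$. For each non-empty $A\in\mathcal A$, $k_A$ is a kernel on $\mathcal Z_A$, and $\mathcal Z=\mathcal Z_A\times\mathcal Z_{A^c}$, as is implicit in [1].

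The $n_s$ variables that belong to some change set form the style $s\in\mathcal S$. The other $n_c$ form the content $c\in\mathcal C$, with $n_c,n_s\ge1$. We write $P(s,\cdot)$ for the law of $\tilde s$ given $s$.

Call a non-empty $A\in\mathcal A$ *regular* if $k_A(t|t)>0$ for all $t$, and let $\mathcal R$ be the family of regular sets. Every model below satisfies:

1. $f$ is a diffeomorphism onto the data manifold $\mathcal X$;
2. $p_z$ is a density that is positive almost everywhere on $\mathcal Z$;
3. every style index belongs to a regular set.

These are conditions (i)–(iii) of [1, Thm. 4.2], without smoothness of the densities.

A second model, written with hats, *matches* the true one if it has the same $\mathcal X$ and the same law of $(x,\tilde x)$. Its latent space, content dimension, change sets and kernels may all differ. Its latents are $\hat z=h(z)$, where $h=\hat f^{-1}\circ f$.

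**Blocks.** The *signature* of an index $i$ is $\sigma(i)=\{A\in\mathcal R:i\in A\}$. Indices with equal signatures form a *block*. Content is the block with empty signature. The sets $E$ with $\mathcal Z=\mathcal Z_E\times\mathcal Z_{E^c}$ are closed under complements and intersections, so $\mathcal Z$ is the product of its connected projections onto the blocks.

## 4 Theory: block-identifiability of content and style

**Definition 1 (Block-identifiability, after [1]).** A group of learnt coordinates *block-identifies* $z_b$ if it equals $\phi(z_b)$ for a smooth injective map $\phi$.

Whether style can be identified depends on the symmetries of the augmentation.

**Definition 2 (Rigidity).** A *symmetry* of a Markov transition $P$ on $U$ is a diffeomorphism $\Phi:U\to U$ with $\Phi_*P(s,\cdot)=P(\Phi(s),\cdot)$ for all $s$. The transition is *rigid* if every family of symmetries $(\Phi_\tau)_{|\tau|<1}$ that is jointly smooth in $(\tau,s)$ is constant in $\tau$.

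The following rank condition, modelled on the rigidity theory of bar frameworks [17], gives a way to check this. For a positive smooth kernel $k$ on $U\subseteq\mathbb R^d$, put
$$r(s,t)=\log k(t|s)-\log k(t|t).$$
Call a finite set $F\subset U$ *pinned* if the linear system
$$
\xi_s\cdot\nabla_1r(s,t)+\xi_t\cdot\nabla_2r(s,t)=0\qquad(s,t\in F)\tag{1}
$$
in the unknowns $\xi_s\in\mathbb R^d$ has only the zero solution.

**Definition 3 (Asymmetry).** A kernel is *asymmetric* if it is positive and smooth, $s\mapsto k(\cdot|s)$ is injective, and every non-empty open subset of $U$ meets a pinned set.

Let $\mathcal K(U)$ be the space of smooth kernels on $U$. Convergence in $\mathcal K(U)$ means locally uniform convergence of the kernels and their derivatives, together with convergence in $\sup_s\|k(\cdot|s)-k'(\cdot|s)\|_{L^1}$. This space is completely metrisable.

**Proposition 1 (Generic augmentations are rigid).** *Let $U\subseteq\mathbb R^d$ be open and connected.*

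*(a) Asymmetric kernels are rigid.*

*(b) If $U$ is a bounded box, isotropic Gaussian jitter truncated to $U$ is asymmetric.*

*(c) The asymmetric kernels contain a dense $G_\delta$ subset of $\mathcal K(U)$.*

### 4.1 Generative self-supervised representation learning

The first result needs no rigidity.

**Theorem 1 (Identifying content and the pattern of changes).** *Every matching model satisfies the following, after a permutation of its coordinates.*

*(a) $\hat n_c=n_c$, $\hat{\mathcal R}=\mathcal R$, and $\hat p(A)=p(A)$ for all $A\in\mathcal R$.*

*(b) If $E$ is a union of regular sets, then $\hat z_{E^c}$ block-identifies $z_{E^c}$. In particular, $\hat c$ block-identifies $c$, and $\hat z_j$ depends only on those $z_i$ with $\sigma(i)\subseteq\sigma(j)$.*

*(c) For $A\in\mathcal R$ and $w\in\mathcal Z_{A^c}$, the map $\phi_w=h_A(\cdot,w)$ is a diffeomorphism from $\mathcal Z_A$ onto $\hat{\mathcal Z}_A$, and*
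$$
\hat k_A(\phi_w(t)|\phi_w(s))\,|\det D\phi_w(t)|=k_A(t|s)\qquad(s,t\in\mathcal Z_A).\tag{2}
$$

**Proof sketch.** The conditional law of $\tilde z$ is a mixture of measures on coordinate planes through $z$. The map $h$ preserves their dimensions, so it sends each regular plane to a plane of the other model. Comparing intersections of planes gives the permutation.

**Intuition.** The right side of (2) does not depend on $w$. Thus the learnt coordinates of $z_A$ can vary with the other latents only through symmetries of $k_A$. This leads to our main result.

**Theorem 2 (Identifying style).**

*(a) The style coordinates of every matching model block-identify $s$ if and only if $P$ is rigid.*

*(b) Suppose $k_A$ is rigid for every $A\in\mathcal R$, as holds for generic kernels. Then every matching model identifies every block: after a permutation,*
$$\hat z_b=h_b(z_b)\quad\text{for each block }b,$$
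*where each $h_b$ is a diffeomorphism.*

*(c) Suppose all non-empty change sets are regular, as also holds for generic kernels. Then every collection of blockwise diffeomorphisms $h_b$ arises from a matching model. Hence no finer partition is identifiable.*

**Proof sketch.** The maps $\phi_{w_0}^{-1}\circ\phi_w$ form a smooth family of symmetries, which rigidity forces to be constant. Conversely, a non-constant family of symmetries of $P$ can be indexed by content without changing the law of the pairs.

**Discussion.** Genericity concerns only the true kernels. The conclusion holds for every $p_z$ and $f$, against every matching model. For generic kernels, the style variables are individually identifiable exactly when their signatures are distinct. Since $q$ sets allow $2^q-1$ non-empty signatures, the least number of change sets that achieves this is $\lceil\log_2(n_s+1)\rceil$.

We can also describe the ambiguity when rigidity fails. Suppose $\{l\}\in\mathcal R$ for every style index $l$, and define *canonical coordinates*
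$$u_l(s_l)=\int^{s_l}k_{\{l\}}(t|t)\,dt.$$
Let $T\subseteq\mathbb R^{n_s}$ be the linear subspace of vectors $v$ such that, in these coordinates, translation by $\tau v$ is a symmetry of $P$ for every $\tau\in\mathbb R$.

**Theorem 3 (The exact ambiguity).** *Suppose every style singleton is regular. Up to permutation, the latents of the matching models are exactly*
$$
\hat c=\gamma_0(c),\qquad \hat s_l=\gamma_l\big(u_l(s_l)+v_l(c)\big),
$$
*where the $\gamma$'s are arbitrary diffeomorphisms and $v:\mathcal C\to T$ is an arbitrary smooth map.*

**Proof sketch.** On the diagonal, (2) says that the change of canonical coordinates has slope $\pm1$. Only a content-dependent translation remains.

**Intuition.** In this setting, $s_l$ is identified unless its own augmentation is additive noise on the whole real line in the coordinate $u_l$. For $n_s=1$, this exception is exactly the unidentifiable case.

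### 4.2 Discriminative self-supervised representation learning

Fix $K\ge2$. Draw $x$, and draw conditionally independent augmentations $x_1,\dots,x_K$ of it. Choose $J\in[K]$ uniformly and independently, and let the query $y$ be an augmentation of $x_J$. For a smooth encoder $g:\mathcal X\to\mathbb R^m$ and a critic $\psi$, consider
$$
\mathcal L(g,\psi)=\mathbb E\left[-\log\frac{\exp\psi(g(x_J),g(y))}{\sum_{j}\exp\psi(g(x_j),g(y))}\right].\tag{3}
$$

For unlabelled change sets we use a variant $\mathcal L_0$. Let $\Delta(u,v)=\{l:u_l\ne v_l\}$. We make two changes to (3).

- The critic sees only the coordinates that differ: $\psi(u,v)=\psi_B(u_B,v_B)$ with $B=\Delta(u,v)$, where each $\psi_B$ is continuous on $g_B(\mathcal X)^2$.
- The softmax runs over the candidates that minimise $|\Delta(g(x_j),g(y))|$. The others receive probability zero.

**Theorem 4 (Identifying style with a non-invertible encoder).** *Suppose all kernels $k_A$ are asymmetric. The minima below are attained.*

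*(a) Suppose all augmentations use one non-empty change set $A$, and $m=|A|$. If $(g,\psi)$ minimises (3), with critics continuous on $g(\mathcal X)^2$, then $g$ block-identifies $z_A$.*

*(b) Suppose the change sets are random and unobserved, and let $m\ge n_s$ be arbitrary. Among the minimisers of $\mathcal L_0$, take one with the least $\mathbb E|\Delta(g(x),g(\tilde x))|$. Then, up to permutation,*
$$g(x)=\big(\phi_0(c),\phi_1(z_{b_1}),\dots,\phi_q(z_{b_q})\big),$$
*where $b_1,\dots,b_q$ are the style blocks and each $\phi_i:\mathcal Z_{b_i}\to\mathbb R^{|b_i|}$, $i\ge1$, is injective. If $g$ is injective, so is $\phi_0$.*

**Proof sketch.** All candidates have the same content, so the Bayes posterior involves only the kernels. An optimal encoder must therefore determine $r(s,t)$. If it varied with content, it would produce a non-zero solution of (1). In (b), sparsity first assigns exactly $|A|$ output coordinates to each change set $A$.

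**Discussion.** This complements the discriminative results of [1], which concern content. Part (b) uses neither $n_c$, $n_s$ nor the change sets, beyond the bound $m\ge n_s$. Both parts hold with a single negative.

## 5 Examples

**Additive Gaussian noise.** The numerical experiment of [1] selects style variables by independent coin flips and adds Gaussian noise. When the change probability lies in $(0,1)$, Theorem 3 applies with $T=\mathbb R^{n_s}$. For any diffeomorphic mixing, the exact ambiguity is $\hat s_l=\gamma_l(s_l+v_l(c))$. Style variables cannot be mixed with each other. However, the dependence $s|c\sim\mathcal N(a+Bc,\Sigma)$ can be removed by taking $v(c)=-Bc$, so the pairs cannot reveal it.

**Truncated Gaussian noise.** The latent transformations used for *Causal3DIdent* in [1] are Gaussian jitter truncated to a box, before rounding to rendered images. For these kernels, Proposition 1 and Theorem 2 identify every block, and hence every conditional independence relation among the blocks.

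For instance, take seven style variables with change sets $\{1,3,5,7\}$, $\{2,3,6,7\}$ and $\{4,5,6,7\}$. All seven variables are identified individually. This includes $s_7$, which never changes alone and is never shared between the views.

## 6 Discussion

**Theory and practice.** Our results concern population distributions and global optima. The objective in Theorem 4(b) is discontinuous and would need a relaxation for training. The results on style use the assumption of [1] that $k_A$ depends only on $z_A$. They also use a view together with its own augmentation. They do not cover data consisting only of two augmentations of a hidden original.

**Conclusion.** The model of [1] contains two invariances: augmentation preserves content, and it acts on style by the same law for every content. The first identifies content. For generic augmentations, the second identifies style down to the finest partition that the change sets allow.

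# Appendix

## A Proofs

### A.1 Two lemmas

**Lemma 1.** *Let $U\subseteq\mathbb R^d$ be open, and let $G:U\to\mathbb R^m$ be smooth and injective on a set $U_0$ of full measure. Then $DG$ has rank $d$ on a dense open set.*

*Proof.* In any ball, choose a point where the rank is largest. The rank is constant near this point. If it is less than $d$, the constant rank theorem gives smooth local coordinates on a cube in which $G$ does not depend on the last coordinate. By Fubini's theorem, some segment in that direction contains two points of $U_0$, a contradiction. The set where the rank is $d$ is open by continuity. ∎

**Lemma 2.** *Let $k$ be asymmetric on $U\subseteq\mathbb R^d$, let $W$ be open and connected, and let $G:W\times U\to\mathbb R^d$ be smooth. Suppose some function $\Psi$ satisfies*
$$\Psi(G(w,s),G(w,t))=r(s,t)\quad\text{for all }w,s,t.$$
*Then $G(w,s)=\phi(s)$ for an injective map $\phi$.*

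*Proof.* If $G(w,s)=G(w,s')$, then $r(s,\cdot)=r(s',\cdot)$. Hence $k(\cdot|s)=k(\cdot|s')$ and $s=s'$. So each $G(w,\cdot)$ is injective.

Fix $w$ and a direction $e$ in $W$. By Lemma 1, $D_sG(w,\cdot)$ is invertible on a dense open set $U'$. For $s\in U'$, the implicit function theorem gives a smooth curve $s(\tau)$ with $s(0)=s$ and
$$G(w+\tau e,s(\tau))=G(w,s).$$
Its initial velocity is $\xi_s=-(D_sG)^{-1}\partial_eG(w,s)$. For $s,t\in U'$, the hypothesis makes $r(s(\tau),t(\tau))$ constant. Differentiating gives (1). Thus $\partial_eG(w,\cdot)$ vanishes on every pinned subset of $U'$.

Any non-empty open $O\subseteq U$ meets a pinned set. Being pinned means that a matrix depending continuously on the points has full column rank. We may therefore move all the points slightly into $U'$, keeping the set pinned and one point in $O$. Hence $\partial_eG(w,\cdot)$ vanishes on a dense set, and so everywhere. Since $W$ is connected, $G$ does not depend on $w$. ∎

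### A.2 Proof of Proposition 1

**Step 1: part (a).** A symmetry satisfies $k(\Phi(t)|\Phi(s))|\det D\Phi(t)|=k(t|s)$. Dividing by the same identity at $s=t$ gives $r(\Phi(s),\Phi(t))=r(s,t)$. Apply Lemma 2 with $G(\tau,s)=\Phi_\tau(s)$ and $\Psi=r$.

**Step 2: an explicit asymmetric kernel.** Choose affinely independent points $a_0,\dots,a_d\in U$. If $U$ is a bounded box, put $\omega=1$. Otherwise put $\omega(t)=\exp(-\prod_i|t-a_i|^2)$. Define
$$
k^*(t|s)=\frac{e^{-|s-t|^2/2}\,\omega(t)}{N(s)},\qquad N(s)=\int_Ue^{-|s-t|^2/2}\omega(t)\,dt.
$$
The gradient $\nabla_t\log k^*(t|s)=s-t+\nabla\log\omega(t)$ determines $s$, so $s\mapsto k^*(\cdot|s)$ is injective. Also,
$$r(s,t)=-\tfrac12|s-t|^2+\log N(t)-\log N(s).$$
Adding and subtracting the equations (1) for $(s,t)$ and $(t,s)$ gives, for some constant $\alpha$,
$$
(\xi_s-\xi_t)\cdot(s-t)=0,\qquad \xi_s\cdot\nabla\log N(s)=\alpha\qquad(s,t\in F).\tag{4}
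$$

Suppose $F$ contains all the $a_i$. Let $V(s)=\Omega s+v$ be the affine field with $V(a_i)=\xi_{a_i}$. The first equation in (4) and polarisation show that $\Omega$ is skew-symmetric. For $s\in F$, the vector $\xi_s-V(s)$ is then orthogonal to every $s-a_i$, so it is zero.

We claim that if $\Omega$ is skew-symmetric and $V\cdot\nabla\log N=\alpha$ on all of $U$, then $V=0$ and $\alpha=0$. The function $N$ is positive, integrable and real-analytic on $\mathbb R^d$, so the identity extends to $\mathbb R^d$. The flow $\Phi_\tau$ of $V$ consists of isometries and satisfies $N\circ\Phi_\tau=e^{\alpha\tau}N$. Integration gives $\alpha=0$. Gaussian convolution commutes with isometries and is injective on $L^1$, so
$$(\omega1_U)\circ\Phi_\tau=\omega1_U\quad\text{almost everywhere}.$$

For a box, $\Phi_\tau$ therefore permutes the vertices, and fixes them by continuity in $\tau$. In the other case, both sides are continuous near $a_i$ for small $\tau$, so $\omega(\Phi_\tau(a_i))=1$. Thus $\Phi_\tau(a_i)\in\{a_0,\dots,a_d\}$, and continuity gives $\Phi_\tau(a_i)=a_i$. In both cases $V$ vanishes at $d+1$ affinely independent points, which proves the claim.

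The pairs $(V,\alpha)$ form a finite-dimensional space. Hence finitely many of the linear conditions $V(s)\cdot\nabla\log N(s)=\alpha$ already force $V=0$. Let $F_0$ consist of the corresponding points and the $a_i$. Every finite $F\supseteq F_0$ is pinned, so $k^*$ is asymmetric. Rescaling the box handles any variance and proves (b).

**Step 3: part (c).** Let $(O_j)$ be a countable base of non-empty open subsets of $U$. Let $F_j$ consist of $F_0$ and a point of $O_j$. Let $(L_j)$ be an increasing exhaustion of $U$ by compact sets with $F_j\subseteq L_j$. Let $\mathcal G_j$ be the set of $k\in\mathcal K(U)$ such that:

- $k>0$ on $L_j\times L_j$;
- $F_j$ is pinned for $k$;
- $k(\cdot|s)\ne k(\cdot|s')$ whenever $s,s'\in L_j$ and $|s-s'|\ge1/j$.

This set is open. For the third condition, note that $\|k(\cdot|s)-k(\cdot|s')\|_{L^1}$ is bounded away from zero on that compact set of pairs. All kernels in $\bigcap_j\mathcal G_j$ are asymmetric. By Baire's theorem, it remains to show that $\mathcal G_j$ is dense.

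Given $k$, put $k_\theta=(1-\theta)k+\theta k^*$ for $0<\theta\le1$. These kernels are positive and tend to $k$ as $\theta\to0$. The maximal minors of (1) on $F_j$ are rational in $\theta$, and one is non-zero at $\theta=1$. So $F_j$ is pinned for all but finitely many $\theta$. Fix a small such $\theta$.

For the third condition we use Whitney's general position argument [18]. Choose distinct $t_1,\dots,t_{2d+1}\in U$ and functions $\beta_i\in C_c^\infty(U)$ with $\int\beta_i=0$ and $\beta_i(t_l)=\delta_{il}$. Choose $\chi\in C_c^\infty(U;\mathbb R^d)$ with $\chi(s)=s$ on $L_j$. For small $M\in\mathbb R^{(2d+1)\times d}$,
$$k'(t|s)=k_\theta(t|s)+\sum_i\beta_i(t)\,(M\chi(s))_i$$
is a positive kernel close to $k_\theta$ for which $F_j$ is pinned.

Put $\kappa(s)=(k_\theta(t_i|s))_i$. If $k'(\cdot|s)=k'(\cdot|s')$ for distinct $s,s'\in L_j$, then
$$M(s-s')=\kappa(s')-\kappa(s).$$
When $s_l\ne s'_l$, this expresses column $l$ of $M$ as a smooth function of $s$, $s'$ and the other columns. Such matrices lie in finitely many smooth images of open sets of dimension
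$$2d+(2d+1)(d-1)=(2d+1)d-1.$$
They form a null set, so $k'\in\mathcal G_j$ for almost every small $M$. ∎

### A.3 Proof of Theorem 1

For $A\in\mathcal A$, let $L_A(z)=\{z'\in\mathcal Z:z'_{A^c}=z_{A^c}\}$. This *leaf* is a copy of the connected set $\mathcal Z_A$. Let $Q_A(z,\cdot)$ be the measure on it with density $k_A(\cdot|z_A)$, with $Q_\emptyset(z,\cdot)=\delta_z$. Put $Q=\sum_Ap(A)Q_A$.

**Step 1: the transitions agree at every point.** Let $\eta$ be bounded and continuous on $\hat{\mathcal Z}$. Since the models match, both $\int\eta\circ h\,dQ(z,\cdot)$ and $\int\eta\,d\hat Q(h(z),\cdot)$ are versions of $\mathbb E[\eta(h(\tilde z))\mid z]$. Both are continuous in $z$, by Scheffé's lemma and dominated convergence. As $p_z>0$ almost everywhere,
$$
h_*Q(z,\cdot)=\hat Q(h(z),\cdot)\qquad\text{for every }z.\tag{5}
$$

Each term on either side is absolutely continuous with respect to volume on a smooth submanifold. Let $Y_d$ be the union of those submanifolds, from both sides, that have dimension at most $d$. Restricting (5) to $Y_d\setminus Y_{d-1}$ keeps exactly the terms of dimension $d$:
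$$
\sum_{|A|=d}p(A)\,h_*Q_A(z,\cdot)=\sum_{|B|=d}\hat p(B)\,\hat Q_B(h(z),\cdot).\tag{6}
$$

**Step 2: regular leaves map onto leaves.** Let $A\in\mathcal R$ and $d=|A|$. The support of $Q_A(z,\cdot)$ contains a neighbourhood of $z$ in $L_A(z)$. By (6), $h$ maps this neighbourhood into the closed set $h(z)+\bigcup_B\mathbb R^B$, where $B$ ranges over the members of $\hat{\mathcal A}$ of size $d$. Taking difference quotients gives
$$Dh(z)\mathbb R^A\subseteq\bigcup_B\mathbb R^B.$$
A real vector space contained in a finite union of subspaces lies in one of them. Hence $Dh(z)\mathbb R^A=\mathbb R^B$ for some $B$.

The sets $\{z:Dh(z)\mathbb R^A=\mathbb R^B\}$ form a finite disjoint closed cover of the connected set $\mathcal Z$. So $B$ does not depend on $z$. It follows that $h_{B^c}$ is constant on each $A$-leaf, and that $(h^{-1})_{A^c}$ is constant on each $B$-leaf. Therefore $h(L_A(z))=\hat L_B(h(z))$.

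**Step 3: probabilities and kernels.** If $A'\ne A$ also has size $d$, it contains an index outside $A$, so $Q_{A'}(z,L_A(z))=0$. The same holds in the second model. Restricting (6) to $\hat L_B(h(z))$ gives
$$p(A)\,h_*Q_A(z,\cdot)=\hat p(B)\,\hat Q_B(h(z),\cdot).$$
Comparing total masses gives $p(A)=\hat p(B)$. Comparing the continuous densities gives (2), with $\hat k_B$ and $h_B$ in place of $\hat k_A$ and $h_A$. Setting $t=s$ shows that $B$ is regular.

The same argument applies to $h^{-1}$. Thus $A\mapsto B$ is a bijection $\pi:\mathcal R\to\hat{\mathcal R}$.

**Step 4: the permutation.** For each $\mathcal F\subseteq\mathcal R$, the invertible map $Dh(z)$ sends $\bigcap_{A\in\mathcal F}\mathbb R^A$ onto $\bigcap_{A\in\mathcal F}\mathbb R^{\pi(A)}$. Hence
$$\#\{i:\sigma(i)\supseteq\mathcal F\}=\#\{j:\hat\sigma(j)\supseteq\pi(\mathcal F)\}.$$
By inclusion–exclusion, corresponding signatures occur equally often. We can therefore permute the coordinates so that $\pi(A)=A$ for all $A\in\mathcal R$. The empty signature gives $\hat n_c=n_c$. This proves (a) and (c).

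If $E$ is a union of regular sets, Step 2 gives $\partial_ih_j=0$ for $i\in E$ and $j\notin E$. Since $\mathcal Z=\mathcal Z_E\times\mathcal Z_{E^c}$ with $\mathcal Z_E$ connected, $h_{E^c}$ is a function of $z_{E^c}$. The same holds for $h^{-1}$, so this function is a diffeomorphism. For the last two claims of (b), take $E$ to be the union of all regular sets, and then the union of those not containing $j$. ∎

### A.4 Proof of Theorem 2

**Part (a).** By Theorem 1, $h(c,s)=(h_0(c),\phi_c(s))$, where each $\phi_c:\mathcal S\to\hat{\mathcal S}$ is a diffeomorphism. By (5),
$$(\phi_c)_*P(s,\cdot)=\hat P(\phi_c(s),\cdot).$$
Hence $\phi_{c_0}^{-1}\circ\phi_c$ is a symmetry of $P$ for all $c_0$ and $c$. If $P$ is rigid, this family is constant along short segments through $c_0$. So $c\mapsto\phi_c$ is locally constant, and therefore constant.

Conversely, let $(\Phi_\tau)$ be a smooth family of symmetries with $\Phi_{\tau_0}\ne\Phi_{\tau_1}$. Choose a smooth $\tau:\mathcal C\to(-1,1)$ that takes both values, and put
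$$h(c,s)=(c,\Phi_{\tau(c)}(s)).$$
This is a smooth bijection of $\mathcal Z$ with invertible Jacobian, and $h_*Q(z,\cdot)=Q(h(z),\cdot)$. The model with $\hat f=f\circ h^{-1}$, latent law $h_*p_z$, and the original $p$ and $k_A$ therefore matches. Its style coordinates depend on $c$.

**Part (b).** Let $A\in\mathcal R$. By (2), $\phi_{w_0}^{-1}\circ\phi_w$ is a symmetry of $k_A$. As in (a), rigidity makes $\phi_w$ independent of $w$. So $h_A$ depends only on $z_A$, while $h_{A^c}$ depends only on $z_{A^c}$ by Theorem 1.

If $\sigma(i)\ne\sigma(j)$, some regular set contains exactly one of $i$ and $j$, and so $\partial_ih_j=0$. Thus $h$ is a product of maps on the blocks. Each factor is a diffeomorphism because $h$ is.

**Part (c).** Every change set is a union of blocks. A blockwise diffeomorphism $h$ therefore restricts to a diffeomorphism $h_A$ of $\mathcal Z_A$ onto its image, which does not depend on $z_{A^c}$. Define $\hat k_A$ by (2), and take $\hat p=p$, $\hat f=f\circ h^{-1}$ and latent law $h_*p_z$. This model satisfies the assumptions of §3 and matches. ∎

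### A.5 Proof of Theorem 3

**Step 1: necessity.** Since all style singletons are regular, Theorem 1 gives $\hat c=\gamma_0(c)$ and $\hat s_l=\phi_l(c,s_l)$. Equation (2) for $A=\{l\}$, on the diagonal, reads
$$\big|\partial_{s_l}\hat u_l(\phi_l(c,s_l))\big|=u_l'(s_l)>0.$$
The sign $\varepsilon_l$ of this derivative is constant by connectedness. Hence, for a smooth function $a_l$,
$$\hat u_l(\hat s_l)=\varepsilon_lu_l(s_l)+a_l(c).$$

Fix $c_0$ and put $v_l(c)=\varepsilon_l(a_l(c)-a_l(c_0))$. In canonical coordinates, the symmetry $\phi_{c_0}^{-1}\circ\phi_c$ from A.4 is translation by $v(c)$.

The translations that map the product of intervals $u(\mathcal S)$ onto itself form a linear subspace. Since $P$ is weakly continuous, those that are symmetries form a closed subgroup of $\mathbb R^{n_s}$. The identity component of such a subgroup is the largest linear subspace it contains, which is $T$. The set $v(\mathcal C)$ is connected and contains $0$, so it lies in $T$. The stated form follows with $\gamma_l(y)=\hat u_l^{-1}(\varepsilon_ly+a_l(c_0))$.

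**Step 2: sufficiency.** Changing to canonical coordinates transports each kernel as in A.4(c). Translating by $v(c)\in T$ then preserves the transition, as in A.4(a). Applying the $\gamma$'s transports the kernels once more. Each operation gives a matching model. ∎

### A.6 Proof of Theorem 4

**Step 1: the Bayes posterior.** Condition on the latents $z^1,\dots,z^K$ of the candidates, and let $\zeta$ be the latent of the query. Define
$$
F_i=\{z^1_i,\dots,z^K_i\},\qquad E=\{i:\zeta_i\notin F_i\},\qquad D_j=\{i:\zeta_i\ne z^j_i\}.
$$
Let $\nu$ be the product over $i$ of Lebesgue measure plus counting measure on $F_i$. With $k_\emptyset=1$, the density of $Q(z^j,\cdot)$ with respect to $\nu$ is
$$p(E)\,k_E(\zeta_E|z^j_E)\,1\{D_j=E\},$$
understood as zero if $E\notin\mathcal A$.

We always have $E\subseteq D_j$, and $D_J=E$ almost surely. So the posterior of $J$ is supported on the candidates with the least $|D_j|$, and is proportional there to $k_E(\zeta_E|z^j_E)$.

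In (a), this posterior is realised by $g=z_A$ and $\psi(s,t)=\log k_A(t|s)$. In (b), it is realised by $g^*=(s,0)$ with the critics $\log k_A$. By §2, the minimisers of either loss are exactly the pairs $(g,\psi)$ that predict the posterior almost surely.

**Step 2: the identity satisfied by a minimiser.** Fix a non-empty $A\in\mathcal A$. Write $d=|A|$, $k=k_A$, $U=\mathcal Z_A$ and $W=\mathcal Z_{A^c}$. Regard $G=g\circ f$ as a function of $(w,s)\in W\times U$.

With positive probability, all $K+1$ augmentations use $A$. On this event, the common value $w$, the candidates' coordinates in $U$, and the query's coordinate $t\in U$ have a joint density that is positive almost everywhere. Comparing the predicted probabilities of the first two candidates gives
$$
\psi(G(w,s),G(w,t))-\psi(G(w,s'),G(w,t))=\log\frac{k(t|s)}{k(t|s')}\tag{7}
$$
for almost every $(w,s,s',t)$.

In (a), both sides are continuous, so (7) holds everywhere. Set $s'=t$ and apply Lemma 2 with $\Psi(u,v)=\psi(u,v)-\psi(v,v)$. This proves (a).

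In (b), write $\Delta_w(s,t)=\Delta(G(w,s),G(w,t))$. Both candidates must receive positive probability, so also
$$
|\Delta_w(s,t)|=|\Delta_w(s',t)|\tag{8}
$$
almost everywhere. Call $w$ *good* if (7) and (8) hold for almost every $(s,s',t)$. Almost every $w$ is good.

**Step 3: exactly $d$ outputs change.** Let $w$ be good. Fix $s'$ such that (7) holds for almost every $(s,t)$. For $s$ in a set of full measure, (7) then holds for almost every $t$, so $G(w,s)$ determines $k(\cdot|s)$ and hence $s$.

By Lemma 1, there are a set $B$ of $d$ outputs and a non-empty open $O\subseteq U$ on which $D_sG_B(w,\cdot)$ is invertible. Each of these outputs has null level sets in $O$. Therefore
$$
\text{for every }t,\qquad \Delta_w(s',t)\supseteq B\quad\text{for almost every }s'\in O.\tag{9}
$$
Together with (8), this gives $|\Delta_w(s,t)|\ge d$ for almost every $(s,t)$.

This holds for every non-empty $A\in\mathcal A$. Hence every minimiser of $\mathcal L_0$ satisfies
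$$\mathbb E|\Delta(g(x),g(\tilde x))|\ge\sum_Ap(A)|A|.$$
The encoder $g^*$ attains equality. Our $g$ must do so too, and thus $|\Delta_w(s,t)|=d$ almost everywhere. The set of $(w,s,t)$ where $|\Delta_w(s,t)|>d$ is open and null, so it is empty.

**Step 4: the changing outputs are always the same.** Let $w$ be good. The inclusion in (9) is now an equality. For $l\notin B$ and any $t,t'$, we can choose $s'$ such that
$$G_l(w,t)=G_l(w,s')=G_l(w,t').$$
So the outputs outside $B$ are constant in $t$, and $\Delta_w=B$ almost everywhere. By continuity of $\psi_B$, identity (7) with this fixed critic extends to all $(s,s',t)$. Setting $s'=t$ and $\Psi_B(u,v)=\psi_B(u,v)-\psi_B(v,v)$, we obtain
$$
G_{B^c}(w,\cdot)\text{ is constant},\qquad \Psi_B(G_B(w,s),G_B(w,t))=r(s,t)\quad\text{for all }s,t.\tag{10}
$$

For each $B$ of size $d$, let $W_B$ be the closed set of $w\in W$ satisfying (10). The union of these finitely many sets contains all good $w$, so it is $W$.

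If $w\in W_B$, then (10) makes $G_B(w,\cdot)$ injective. By Lemma 1, none of its $d$ components is constant. Thus $B$ is exactly the set of non-constant components of $G(w,\cdot)$, and the sets $W_B$ are disjoint. Since $W$ is connected, $W=W_{B(A)}$ for a single set $B(A)$.

By Lemma 2, $G_{B(A)}$ is an injective function of $z_A$ alone. By (10), the other outputs do not depend on $z_A$.

**Step 5: the blocks.** Give output $l$ the signature $\hat\sigma(l)=\{A\in\mathcal R:l\in B(A)\}$. By Step 4, $\partial_iG_l=0$ unless $\sigma(i)=\hat\sigma(l)$. So each output is a function of the block with its signature, and is constant if there is no such block.

For $A\in\mathcal R$, the injective map $G_{B(A)}$ is therefore a product of maps indexed by the signatures containing $A$, and each factor is injective. By Lemma 1, its $|A|\times|A|$ Jacobian is invertible somewhere, so each factor has as many outputs as inputs. Every non-empty signature contains some $A$, so this accounts for all style blocks.

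The remaining $m-n_s$ outputs have empty signature and form a function $\phi_0(c)$. If $g$ is injective, varying $c$ at fixed $s$ shows that $\phi_0$ is injective. ∎
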